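# Optimally Stable Decisions in Stochastic Optimization: Dimension-Free Bounds and Their Query Cost

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how far a near-optimal decision has to move when every point of the underlying dataset is perturbed. We assume that the objective is 1-Lipschitz in the data, and that distances between datasets are Euclidean, 2-Wasserstein or, more generally, of Markov type 2. For convex problems we prove that there is an $\epsilon$-optimal decision rule whose sensitivity at each dataset is $O(\Delta/\epsilon)$, where $\Delta$ is the diameter of the $\epsilon$-optimal set at that dataset. The bound involves no dimension and requires neither smoothness nor strong convexity. For arbitrary problems with $K$ feasible decisions, there is a randomized $\epsilon$-optimal rule whose decision changes with probability $O(\sqrt{\log K}/\epsilon)$ per unit of perturbation, where the exponential mechanism has $\log K$. Both bounds are optimal in the worst case. They are existence results, and we show that attaining them with black-box access to the objective can require exponentially many queries. For Euclidean data we also determine, up to logarithmic factors, the best stability attainable with polynomially many queries.

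## 1 Introduction

Consider a retailer who computes an inventory allocation from last year's sales records. A week later the records are corrected, and every entry changes slightly. The best achievable cost hardly changes, but the recommended allocation may change completely, because the solution of a linear or discrete problem can jump. The retailer would accept a small loss $\epsilon$ in cost in exchange for a recommendation that stays put. The question is how much stability this loss can buy.

Cristian and Perakis (2024) raise this question for contextual stochastic optimization. They discretize the feasible region into sets of decisions with regret at most $\epsilon$, and learn weights for these sets by classification. Their method is meant for linear, nonlinear and discrete problems, and one of its stated advantages is stability when all data points are perturbed. Their stability theorem (Theorem B.1) assumes costs linear in the uncertain parameter, stable classifiers, and an exact optimizer that is already Lipschitz in the parameter. The last assumption fails for linear and discrete optimization whenever the optimizer switches between vertices. We determine what is achievable without these assumptions, by any rule, when the objective is Lipschitz in the data. Our contributions are as follows.

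1) **Optimal stability for convex problems:** For Euclidean or 2-Wasserstein perturbations, there is an $\epsilon$-optimal rule whose sensitivity at each dataset is at most $17/\epsilon$ times the diameter of that dataset's $\epsilon$-optimal set. This removes a factor $\sqrt d$, for $d$ decision variables, from the classical bound. The result fails for $p$-Wasserstein perturbations with $p<2$.

2) **A quadratic improvement for discrete problems:** For the same perturbations and any problem with $K$ feasible decisions, there is a randomized rule that is always $\epsilon$-optimal and has sensitivity $O(\sqrt{\log K}/\epsilon)$. The term $\log K$ can be replaced by a local entropy of the near-optimal decisions. As a by-product, every finite metric space with Markov type 2 constant $M$ and doubling constant $\lambda$ has random partitions with separation parameter $O(M\sqrt{\log\lambda})$.

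3) **A gap between existence and computation:** Suppose that the data lie in $\mathbb R^m$ and the objective is a black box that may be queried polynomially often. Up to logarithmic factors, the best worst-case sensitivity is then $\min\{d^{1/2},m^{1/4}\}/\epsilon$ for convex problems in the unit ball, and $\min\{\log K,m^{1/2}\}/\epsilon$ for discrete problems.

## 2 Related work

**Stability of stochastic programs:** Bounds on optimal values and regret in terms of Wasserstein distances are standard; see Guo (2026) for a recent instance. For convex problems the *set* of $\epsilon$-optimal solutions is Lipschitz in the Hausdorff distance (Attouch & Wets, 1993; Römisch & Wets, 2007). Taking its Steiner point gives a single decision at the cost of a factor $\sqrt d$, and this factor is necessary for selections from arbitrary convex sets (Przesławski & Yost, 1989). Regularization avoids the dimension, but in general gives only a Hölder bound with exponent $1/2$.

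A standard argument approximates such a Hölder map by applying Kirszbraun's theorem on a net (see Benyamini & Lindenstrauss, 2000). For Euclidean data, a bounded feasible region and costs that are also Lipschitz in the decision, this gives a dimension-free constant of order $\epsilon^{-2}$. We obtain the optimal order $\epsilon^{-1}$, locally at every dataset, without those restrictions.

**Stable randomized decisions:** The exponential mechanism (McSherry & Talwar, 2007) has sensitivity $O(\log K/\epsilon)$. Epasto et al. (2020) study optimal trade-offs for maps that see only the vector of costs, and Kumabe & Yoshida (2023) design Lipschitz algorithms for graph problems. When the cost is *linear* in the data, Gaussian perturbation (see Berthet et al., 2020) already attains $\sqrt{\log K}$. Our bound holds for arbitrary Lipschitz dependence on the data.

**Metric geometry:** Our main proof adapts the method of Ball (1992), who combined convex duality with resolvents of reversible Markov chains to extend Lipschitz maps. Mendel & Naor (2013) developed this method further. Controlling the distance between neighboring random walks by entropy is an idea of Erschler & Karlsson (2010) and Benjamini et al. (2015). Here the dual variables of the accuracy constraints serve as the stationary distribution of the chain, and those of the stability constraints serve as its conductances. Our query lower bound hides a direction behind a plateau, as Kornowski & Shamir (2022) do for the smoothing of nonconvex functions.

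## 3 The Framework

Let $(\mathcal Z,\rho)$ be a metric space of possible datasets. Each $z\in\mathcal Z$ defines an objective $G_z$ on a feasible region $\mathcal P$, and $w^*(z)$ denotes a fixed minimizer.

**Definition 1** *The regret of a decision $w$ is $R_z(w)=G_z(w)-G_z(w^*(z))$. The cell of $z$ is*
$$H_z^\epsilon=\{w\in\mathcal P: R_z(w)\le\epsilon\},\qquad \epsilon>0.$$

**Assumption 3.1** *For all $w,z,z'$, we have $|G_z(w)-G_{z'}(w)|\le\rho(z,z')$.*

It follows that $|R_z(w)-R_{z'}(w)|\le2\rho(z,z')$.

**Assumption 3.2** *The space $\mathcal Z$ has Markov type 2 with constant $M\ge1$. That is, if $(X_t)$ is the image in $\mathcal Z$ of a stationary reversible Markov chain with finitely many states, then*
$$\mathbb E\,\rho(X_0,X_t)^2\le M^2\,t\;\mathbb E\,\rho(X_0,X_1)^2\qquad\text{for all integers }t\ge1 .$$

This property passes to subsets and is unaffected by rescaling $\rho$. It holds in the following cases.

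- Euclidean spaces have $M=1$ (Ball, 1992).
- Weighted datasets, meaning finitely supported distributions on $\mathbb R^m$, have $M=1$ under the 2-Wasserstein distance $W_2$ (Andoni et al., 2018). Appendix B recalls the proofs of these first two facts.
- For $2\le p<\infty$, the space $L_p$ has $M=O(\sqrt p)$ (Naor et al., 2006). Hence $\ell_\infty^m$ has $M=O(\sqrt{\log 2m})$.

We treat two classes of problems, and measure the size of a cell differently in each.

**Definition 2** *In a* convex problem, *$\mathcal P\subseteq\mathbb R^d$ is closed and convex, and each $G_z$ is continuous and convex, attains its minimum, and has a bounded cell. We write $\Delta_z$ for the Euclidean diameter of $H_z^\epsilon$.*

*In a* finite problem, *$\mathcal P$ has $K\ge2$ elements and the functions $G_z$ are arbitrary. We write $h_z$ for the largest Shannon entropy of a distribution on $\mathcal P$ whose expected regret under $z$ is at most $\epsilon$. Thus $h_z\le\ln K$.*

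**Overview** We choose the decisions for all datasets jointly. Accuracy and stability are convex constraints on this joint choice. If they were incompatible, duality would produce weights on datasets and on pairs of datasets that certify it. These weights define a random walk. We refute the certificate by averaging the exact optimizers along that walk: Markov type keeps the average accurate, and strong convexity of a potential keeps it stable.

**Algorithm** For a finite collection $z_1,\dots,z_n$, the rule is constructed as follows. A compactness argument extends it to all of $\mathcal Z$.

(i) For each dyadic scale, collect the datasets whose cell has at most that size.

(ii) Within each collection, solve the convex feasibility problem
$$a_i\in H_{z_i}^\epsilon,\qquad \|a_i-a_j\|\le L\,\rho(z_i,z_j)\quad\text{for all }i,j. \tag{1}$$
For a finite problem, the $a_i$ are distributions on $\mathcal P$ with expected regret at most $\epsilon$.

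(iii) For each dataset, interpolate between the solutions at the two scales nearest to the size of its cell.

(iv) For a finite problem, remove the decisions of large regret and sample with a shared random seed.

The main work is to show that (1) is feasible for a small $L$.

## 4 Theoretical Stability Bounds and Practical Application

**Theorem 4.1** *Under Assumptions 3.1 and 3.2, every convex problem has a rule $A$ with $A(z)\in H_z^\epsilon$ for all $z$, and*
$$\|A(z)-A(z')\|_2\le\frac{17M\Delta_z}{\epsilon}\,\rho(z,z')\qquad\text{for all }z,z'. \tag{2}$$

**Theorem 4.2** *Under Assumptions 3.1 and 3.2, every finite problem has the following two rules.*

1. *There are distributions $a_z$ on $\mathcal P$, with expected regret at most $\epsilon$ under $z$, such that for all $z,z'$,*
$$\mathrm{TV}(a_z,a_{z'})\le\frac{4M\sqrt{h_z}+3}{\epsilon}\,\rho(z,z'). \tag{3}$$
2. *There is a rule $A(z,\xi)$, with a random seed $\xi$, such that almost surely $A(z,\xi)\in H_z^\epsilon$ for all $z$, and for all $z,z'$,*
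$$\mathbb P_\xi\big(A(z,\xi)\ne A(z',\xi)\big)\le\frac{128M(1+\sqrt{h_z})}{\epsilon}\,\rho(z,z'). \tag{4}$$

The proofs are in Appendix A. Both bounds are local: a dataset with a small cell receives a correspondingly stable decision, even if other datasets have large cells. The next result, proved in Appendix C, shows that the orders cannot be improved in the worst case.

**Proposition 4.3** *Fix $k\ge1$ and $\epsilon>0$. There are problems with costs linear in the decision, satisfying Assumption 3.1, on which every rule with expected regret at most $\epsilon$ has Lipschitz constant at least*

1. *$1/(4\epsilon)$, for a convex problem in the unit ball of $\mathbb R^k$ with data in Euclidean $\mathbb R^k$;*
2. *$\sqrt k/(8\epsilon)$ in total variation, for a finite problem with $K=2^k$ and data in Euclidean $\mathbb R^k$;*
3. *$k^{1/p-1/2}/(4\epsilon)$, for a convex problem in the unit ball of $\mathbb R^k$ whose data are distributions on $\mathbb R$ under $W_p$, for any $p\ge1$.*

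Since $W_p\ge W_2$ for $p\ge2$, the dimension-free bound (2) holds for $W_p$ exactly when $p\ge2$. We now apply the theorems to the objectives of Cristian and Perakis (2024). Let the cost $g_\nu(w)$ be $\ell$-Lipschitz in the uncertain parameter $\nu\in\mathbb R^m$, and write $r_\nu(w)=g_\nu(w)-\min_{\mathcal P} g_\nu$.

**The minimum-violation objective.** For a weighted dataset $z=\sum_kp_k\delta_{\nu^k}$ with $\sum_kp_k=1$, put
$$G_z(w)=\sum_kp_k\max\{r_{\nu^k}(w)-\phi,0\}.$$
Both assumptions hold with $\rho=2\ell W_2$ and $M=1$. Suppose that $\mathcal P$ is compact and convex, and that the costs are continuous and convex in $w$. Then some $\epsilon$-optimal rule moves by at most $34\,\ell\,\Delta_z W_2(z,z')/\epsilon$. If the weights are fixed and each point moves by at most $\alpha$, then $W_2\le\alpha$. The same bound covers changes in the weights or in the number of points, through their effect on $W_2$.

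**The probability of high regret.** For finite $\mathcal P$ and a margin $\gamma>0$, replace the hinge by the ramp $\min\{1,\max\{r_\nu(w)-\phi,0\}/\gamma\}$. Theorem 4.2 gives a decision $\hat w$ with
$$\mathbb P_{\nu\sim z}\big(r_\nu(\hat w)\ge\phi+\gamma\big)\le\min_{w}\mathbb P_{\nu\sim z}\big(r_\nu(w)>\phi\big)+\epsilon .$$
This decision changes with probability at most $256\,\ell\,(1+\sqrt{\ln K})\,W_2(z,z')/(\gamma\epsilon)$.

**Contextual policies.** The space $\mathcal Z$ may also be a Euclidean space of contexts $x$. Suppose that the conditional law of $\nu$ is $\Lambda$-Lipschitz in $x$ under $W_1$, and that $G_x$ is the conditional expected cost. Then both theorems apply with $\rho(x,x')=\ell\Lambda\|x-x'\|_2$. They give stable policies that are $\epsilon$-optimal at every context, with no dependence on the number of features.

**Stable discretizations.** Each seed in Theorem 4.2 partitions the data space according to the decision taken. The following special case is proved in Appendix E.

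**Corollary 4.4** *Let $(\mathcal Z,\rho)$ be a finite metric space satisfying Assumption 3.2, in which every ball can be covered by $\lambda\ge2$ balls of half the radius. For every $\tau>0$ there is a random partition into sets of diameter at most $\tau$ that separates any $z,z'$ with probability $O(M\sqrt{\log\lambda})\,\rho(z,z')/\tau$.*

One can always take $\lambda=\max\{2,|\mathcal Z|\}$. The order $\sqrt{\log|\mathcal Z|}$ for Euclidean sets goes back to Charikar et al. (1998). For subsets of $L_p$ with fixed $p\ge2$, the order $\sqrt{\log\lambda}$ is due to Naor & Ren (2025). We do not know an earlier statement for all spaces of Markov type 2.

## 5 Computational limits

The rules above use the objective at datasets other than the observed one. We now ask how many such datasets must be examined. Let $\mathcal Z=\mathbb R^m$ with the Euclidean distance.

A *$q$-query algorithm* receives $z$, adaptively chooses at most $q$ points $y$, learns the entire function $G_y$ at each of them, and outputs a decision. It may be randomized, and its other computation is free. It is *$\epsilon$-accurate* if its expected regret is at most $\epsilon$ at every $z$. It is *$L$-stable* if its mean output is $L$-Lipschitz in $z$ (convex problems), or if the law of its output is $L$-Lipschitz in total variation (finite problems). These requirements are weaker than (2) and (4), which strengthens the lower bound.

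**Theorem 5.1** *Let $k,q\ge1$ satisfy $50k^2\ln(20q)\le m$. Suppose that a $q$-query algorithm is $\epsilon$-accurate and $L$-stable on every problem over $\mathcal P$ that satisfies Assumption 3.1 and has costs linear in the decision.*

1. *If $\mathcal P=[-k^{-1/2},k^{-1/2}]^k$, then $L\ge\sqrt k/(32\epsilon)$.*
2. *If $\mathcal P=\{-1,1\}^k$, then $L\ge k/(64\epsilon)$.*

The first feasible region lies in the unit ball, so Theorem 4.1 gives a rule with constant $34/\epsilon$ for each of these problems. For any fixed $C$, attaining $C/\epsilon$ in all dimensions therefore takes $e^{\Omega_C(m)}$ queries. Classical constructions match Theorem 5.1 up to its logarithmic factor.

**Proposition 5.2** *Under Assumption 3.1, there are $\epsilon$-accurate one-query algorithms with $L\le4\min\{d^{1/2},m^{1/4}\}/\epsilon$ for convex problems in the unit ball, and with $L\le\min\{\ln K,m^{1/2}\}/\epsilon$ for finite problems.*

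The proofs are in Appendices C and D. The table shows the resulting worst-case order of $\epsilon L$. Its last column is tight up to powers of $\log(20q)$.

| Problem | Unrestricted rules | $q$ queries |
|---|---|---|
| Convex, in the unit ball of $\mathbb R^d$ | $1$ | $\min\{d^{1/2},\,m^{1/4}\}$ |
| Finite, at most $K$ decisions | $\min\{\log K,\,m\}^{1/2}$ | $\min\{\log K,\,m^{1/2}\}$ |

## 6 Conclusions

When the objective is Lipschitz in Euclidean or 2-Wasserstein data, the size of the near-optimal set bounds how stable a near-optimal decision can be made. The relevant size is its diameter for convex problems, and the square root of its entropy for finite problems. These bounds are optimal in the worst case, and black-box algorithms cannot attain them with polynomially many queries. The lower bound does not rule out efficient methods for explicitly given costs. Finding the classes for which such methods exist, and allowing the feasible region to depend on the data, remain open.

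## A Proof of Theorems 4.1 and 4.2

Until Section A.5, we view a finite problem as a convex problem on the simplex of distributions over its decisions. The objective is the expected cost, and $w^*(z)$ is chosen to be a point mass. Assumption 3.1 is preserved, and $h_z$ is the largest value of the entropy $\mathrm{Ent}$ on the cell. We may assume that $\mathcal P$ has more than one point, so $\Delta_z$ and $h_z$ are positive.

### A.1 Cells change slowly

**Lemma A.1** *For $t\ge1$, the set $H_z^{t\epsilon}$ has diameter at most $t\Delta_z$. In a finite problem, its elements have entropy at most $th_z$. Consequently, if $s_z$ denotes either $\Delta_z$ or $h_z$, then*
$$|\log_2s_z-\log_2s_{z'}|\le3\rho(z,z')/\epsilon. \tag{5}$$

*Proof.* If $R_z(w)\le t\epsilon$, convexity gives $w^*(z)+(w-w^*(z))/t\in H_z^\epsilon$. This proves the diameter bound. In a finite problem, concavity shows that this point has entropy at least $\mathrm{Ent}(w)/t$, which proves the entropy bound.

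Put $\rho=\rho(z,z')$. Since $H_{z'}^\epsilon\subseteq H_z^{\epsilon+2\rho}$, we have $s_{z'}\le(1+2\rho/\epsilon)s_z$, and likewise with $z,z'$ exchanged. Finally, $\log_2(1+2u)\le3u$ for $u\ge0$. ∎

### A.2 Averaging along a random walk

**Lemma A.2** *Let $z_1,\dots,z_n\in\mathcal Z$ and $\rho_{ij}=\rho(z_i,z_j)$. Let $\pi$ be a positive probability vector, and let $\omega$ be a symmetric nonnegative matrix with zero diagonal. There is a stochastic matrix $T$, with rows $T_i$, such that $\pi T=\pi$ and*
$$\Big(\pi_i+\sum_j\omega_{ij}\Big)T_i=\pi_ie_i+\sum_j\omega_{ij}T_j\quad\text{for all }i, \tag{6}$$
$$\sum_{i,j}\pi_iT_{ij}\rho_{ij}^2\le M^2\sum_{i,j}\omega_{ij}\rho_{ij}^2. \tag{7}$$

*Proof.* Choose $\eta>0$ with $\eta\sum_j\omega_{ij}\le\pi_i$ for all $i$. Define a stochastic matrix $P$ by $P_{ij}=\eta\omega_{ij}/\pi_i$ for $j\ne i$, with the remaining mass on the diagonal. It is reversible with respect to $\pi$. Set
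$$T=\sum_{t\ge0}\frac{\eta}{(1+\eta)^{t+1}}P^t .$$
The coefficients form a probability distribution on $t$ with mean $1/\eta$. Hence $T$ is stochastic and $\pi T=\pi$.

The identity $(1+\eta)T=\eta I+PT$ can be written as $T+\eta^{-1}(I-P)T=I$. Multiplying row $i$ by $\pi_i$ gives (6). Assumption 3.2 gives
$$\sum_{i,j}\pi_i(P^t)_{ij}\rho_{ij}^2\le M^2t\,\eta\sum_{i,j}\omega_{ij}\rho_{ij}^2 ,$$
and averaging over $t$ gives (7). ∎

### A.3 Feasibility of the secondary problem

**Lemma A.3** *Let $\|\cdot\|$ be a norm, and let $\Phi:\mathcal P\to\mathbb R$ satisfy*
$$\mathbb E\|W-\mathbb EW\|^2\le\mathbb E\Phi(W)-\Phi(\mathbb EW) \tag{8}$$
*for every finitely supported random element $W$ of $\mathcal P$. Suppose there is $V>0$ such that, for every $z$ and every such $W$ with values in $\{w^*(z'):z'\in\mathcal Z\}$,*
$$\mathbb E\Phi(W)-\Phi(\mathbb EW)\le V\big(1+\mathbb E R_z(W)^2/\epsilon^2\big). \tag{9}$$
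*Then there is a rule with $A(z)\in H_z^\epsilon$ that is Lipschitz for $\|\cdot\|$ with constant $L=M\sqrt{8V}/\epsilon$.*

*Proof.* The product $\prod_zH_z^\epsilon$ is compact, and each Lipschitz constraint defines a closed subset of it. It therefore suffices to solve (1) for finitely many datasets $z_1,\dots,z_n$. Write $w_i=w^*(z_i)$ and $R_i=R_{z_i}$, and let $Q$ be the convex hull of the $w_i$.

Consider the continuous convex functions $R_i(a_i)/\epsilon-1$ and $\|a_i-a_j\|^2-L^2\rho_{ij}^2$, for $i\ne j$, on the compact convex set $Q^n$. Suppose that they are never all nonpositive. By the minimax theorem there are nonnegative multipliers $\pi_i,\lambda_{ij}$ such that
$$\mathcal L(a)=\sum_i\pi_i\Big(\frac{R_i(a_i)}\epsilon-1\Big)+\sum_{i,j}\lambda_{ij}\big(\|a_i-a_j\|^2-L^2\rho_{ij}^2\big)$$
has a positive minimum on $Q^n$. We may take $\lambda$ symmetric with zero diagonal. After a small perturbation and a rescaling, we may also take $\pi$ to be a positive probability vector.

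Apply Lemma A.2 with $\omega=2V\lambda$, and define
$$a_i=\sum_jT_{ij}w_j,\qquad r^2=\frac1{\epsilon^2}\sum_{i,j}\pi_iT_{ij}R_i(w_j)^2,\qquad r\ge0 .$$
We bound the three parts of $\mathcal L(a)$.

*Accuracy.* Convexity of $R_i$ and the Cauchy–Schwarz inequality give
$$\sum_i\pi_iR_i(a_i)/\epsilon\le r. \tag{10}$$

*Distance traveled.* Since $R_j(w_j)=0$, we have $R_i(w_j)\le2\rho_{ij}$. By (7),
$$r^2\le\frac{8VM^2}{\epsilon^2}\sum_{i,j}\lambda_{ij}\rho_{ij}^2=L^2\sum_{i,j}\lambda_{ij}\rho_{ij}^2. \tag{11}$$

*Stability.* By (6), $a_i$ is the weighted average of $w_i$, with weight $\pi_i$, and of the points $a_j$, with weights $\omega_{ij}$. Apply (8) to this average, and drop the nonnegative term $\pi_i\|w_i-a_i\|^2$:
$$\sum_j\omega_{ij}\|a_j-a_i\|^2\le\pi_i\big(\Phi(w_i)-\Phi(a_i)\big)+\sum_j\omega_{ij}\big(\Phi(a_j)-\Phi(a_i)\big).$$
When we sum over $i$, the last terms cancel because $\omega$ is symmetric. Using $\pi T=\pi$ and then (9), we obtain
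$$2V\sum_{i,j}\lambda_{ij}\|a_i-a_j\|^2\le\sum_i\pi_i\Big(\sum_jT_{ij}\Phi(w_j)-\Phi(a_i)\Big)\le V(1+r^2). \tag{12}$$

Combining (10), (11) and (12) gives
$$\mathcal L(a)\le r-1+\frac{1+r^2}2-r^2=-\frac{(1-r)^2}2\le0,$$
which is a contradiction. ∎

We use the lemma in two cases.

1. *Convex problems with $\Delta_z\le D$ for all $z$.* Take the Euclidean norm and $\Phi(w)=\|w\|_2^2$. Then (8) is an identity. By Lemma A.1, the variance of $W$ is at most
$$\mathbb E\|W-w^*(z)\|_2^2\le D^2\,\mathbb E\max\{1,R_z(W)^2/\epsilon^2\}.$$
So (9) holds with $V=D^2$, and we obtain a rule with constant $3MD/\epsilon$.

2. *Finite problems with $h_z\le h$ for all $z$.* Take the norm $\|\cdot\|_1/\sqrt2$ and $\Phi=-\mathrm{Ent}$. The right side of (8) equals $\mathbb E\,\mathrm{KL}(W\,\|\,\mathbb EW)$, so (8) follows from Pinsker's inequality. In (9), $W$ is a random point mass, so the left side is $\mathrm{Ent}(\mathbb EW)$. By Lemma A.1 and Jensen's inequality, this is at most
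$$h\max\{1,\mathbb ER_z(W)/\epsilon\}\le h\big(1+\mathbb ER_z(W)^2/\epsilon^2\big).$$
So $V=h$, and we obtain a rule with constant $2M\sqrt h/\epsilon$ in total variation.

### A.4 Local bounds

Let $s_z$ be $\Delta_z$ or $h_z$, according to the case. For each integer $j$, let $A_j$ be the rule just obtained on the subset $\{z:s_z\le2^{j+1}\}$. Define
$$\theta_j(z)=\max\{0,1-|\log_2s_z-j|\},\qquad A(z)=\sum_j\theta_j(z)A_j(z).$$
The weights sum to one. If $\theta_j(z)>0$, then $s_z<2^{j+1}<4s_z$. Thus $A(z)$ is well defined, and it lies in the convex set $H_z^\epsilon$.

Fix $z,z'$ at distance $\rho$. Put $c_j=\min\{\theta_j(z),\theta_j(z')\}$ and $\kappa=1-\sum_jc_j$. Then
$$\kappa=\tfrac12\sum_j|\theta_j(z)-\theta_j(z')|\le|\log_2s_z-\log_2s_{z'}| ,$$
so (5) gives $\kappa\le\min\{1,3\rho/\epsilon\}$. For some $b\in H_z^\epsilon$ and $b'\in H_{z'}^\epsilon$,
$$A(z)-A(z')=\sum_{j:\,c_j>0}c_j\big(A_j(z)-A_j(z')\big)+\kappa(b-b').$$

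In a convex problem, the sum has norm at most $12M\Delta_z\rho/\epsilon$. Both $b$ and $b'$ lie in $H_z^{\epsilon+2\rho}$, so by Lemma A.1 the last term has norm at most
$$\kappa(1+2\rho/\epsilon)\Delta_z\le5\Delta_z\rho/\epsilon .$$
This proves Theorem 4.1.

In a finite problem, the sum contributes at most $4M\sqrt{h_z}\,\rho/\epsilon$ in total variation, and the last term contributes at most $\kappa\le3\rho/\epsilon$. This proves (3).

### A.5 Sure accuracy and a shared seed

Return to the original finite set $\mathcal P$. Let $a_z$ be given by (3) with accuracy $\epsilon/4$. Lowering the accuracy parameter can only decrease $h_z$. Define
$$\psi_z(w)=\min\{1,\max\{0,2-2R_z(w)/\epsilon\}\},\qquad b_z=\psi_za_z,\qquad p_z=b_z/\|b_z\|_1 .$$
Since $\psi_z(w)=1$ when $R_z(w)\le\epsilon/2$, Markov's inequality gives $\|b_z\|_1\ge1/2$. Also, $p_z$ is supported on $H_z^\epsilon$.

For $z,z'$ at distance $\rho$, we have $|\psi_z-\psi_{z'}|\le4\rho/\epsilon$. Hence
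$$\|b_z-b_{z'}\|_1\le\|a_z-a_{z'}\|_1+4\rho/\epsilon\le(32M\sqrt{h_z}+28)\rho/\epsilon,$$
and therefore
$$\mathrm{TV}(p_z,p_{z'})\le\frac{\|b_z-b_{z'}\|_1}{\|b_z\|_1}\le(64M\sqrt{h_z}+56)\rho/\epsilon .$$

We finish with correlated sampling (Kleinberg & Tardos, 2002). The seed is an infinite sequence of independent uniform points $(w_t,u_t)$ of $\mathcal P\times[0,1]$. Let $A(z,\xi)$ be the first $w_t$ with $u_t<p_z(w_t)$. Almost surely, every decision appears with some $u_t<1/K$, so this is defined for all $z$ at once.

Consider the first point accepted for at least one of $z,z'$. It is accepted for both with probability
$$\frac{\sum_w\min\{p_z(w),p_{z'}(w)\}}{\sum_w\max\{p_z(w),p_{z'}(w)\}}\ge1-2\,\mathrm{TV}(p_z,p_{z'}),$$
and in that case the two decisions agree. This proves (4). ∎

## B Markov type of datasets

Let $P$ be reversible with respect to $\pi$. Its eigenvalues $\mu$ lie in $[-1,1]$, so $1-\mu^t\le t(1-\mu)$. For a real function $f$ of the state,
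$$\mathbb E\big(f(X_t)-f(X_0)\big)^2=2\langle f,(I-P^t)f\rangle_\pi\le2t\langle f,(I-P)f\rangle_\pi .$$
Summing over coordinates gives $M=1$ for Euclidean space.

Now attach a finitely supported distribution $z_i$ to each state $i$. Choose $W_2$-optimal couplings $\gamma_{ij}$, with $\gamma_{ji}$ the transpose of $\gamma_{ij}$. Consider the chain on pairs $(i,y)$ that first draws $j$ from $P_i$, and then draws $y'$ from $\gamma_{ij}(\cdot\mid y)$. It has finitely many states and is reversible with respect to $\pi_iz_i(y)$.

Given the path of indices, $(Y_0,Y_t)$ is a coupling of $z_{X_0}$ and $z_{X_t}$. By the Euclidean case,
$$\mathbb EW_2(z_{X_0},z_{X_t})^2\le\mathbb E\|Y_0-Y_t\|_2^2\le t\,\mathbb E\|Y_0-Y_1\|_2^2=t\,\mathbb EW_2(z_{X_0},z_{X_1})^2 .$$

## C Lower bounds

We describe decisions by points $w\in[-1,1]^k$. In the convex instances the actual decision is $w/\sqrt k$. In the finite instances the decisions are the vertices, and $w$ is the mean decision. A change of $c$ in one coordinate of $w$ forces a Euclidean move of at least $c/\sqrt k$ in the first case, and a total variation distance of at least $c/2$ in the second.

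For $\sigma\in\{-1,1\}^k$, let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped, and put
$$F_\sigma(w)=-\frac{2\epsilon}k\langle\sigma,w\rangle .$$
Then $|F_\sigma|\le2\epsilon$ and $|F_\sigma-F_{\sigma^i}|\le4\epsilon/k$.

**Lemma C.1** *If $a(\sigma)\in[-1,1]^k$ has regret at most $\epsilon$ for $F_\sigma$, for every $\sigma$, then $|a_i(\sigma)-a_i(\sigma^i)|\ge1$ for some $\sigma$ and $i$.*

*Proof.* The hypothesis says that $\langle\sigma,a(\sigma)\rangle/k\ge1/2$. For uniformly random $\sigma$ and $i$,
$$\mathbb E\big[\sigma_i(a_i(\sigma)-a_i(\sigma^i))\big]=2\,\mathbb E[\sigma_ia_i(\sigma)]\ge1. \qquad ∎$$

### C.1 Proof of Proposition 4.3

For parts 1 and 2, take $G_z(w)=-\langle z,w\rangle/\sqrt k$, which is 1-Lipschitz in $z$. At $z=2\epsilon\sigma/\sqrt k$ it equals $F_\sigma$. Flipping one sign moves $z$ by $4\epsilon/\sqrt k$, so Lemma C.1 gives both bounds.

For part 3, define $g_\nu(w)=-2\epsilon sw_i$ at the nodes $\nu_{i,s}=8\epsilon i+2\epsilon s$, where $1\le i\le k$ and $s=\pm1$. Interpolate linearly in $\nu$ between nodes, and extend by constants outside them. Consecutive nodes are $4\epsilon$ apart and $|g|\le2\epsilon$, so $g$ is 1-Lipschitz in $\nu$. Thus $G_z=\mathbb E_{\nu\sim z}g_\nu$ satisfies Assumption 3.1 for $W_p$.

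The uniform distribution on the nodes $\nu_{i,\sigma_i}$ has objective $F_\sigma$. Flipping one sign moves this distribution by at most $4\epsilon k^{-1/p}$ in $W_p$. Lemma C.1 completes the proof. ∎

### C.2 Proof of Theorem 5.1

**Reference problems.** For a center $z$ and signs $\sigma$, define
$$U^{z,\sigma}_y=\max\Big\{0,\,1-\frac{\|y-z\|_2}{16\epsilon}\Big\}F_\sigma .$$
This objective is $1/8$-Lipschitz in $y$, and equals $F_\sigma$ at $y=z$.

Put $\delta=24\epsilon/k$, and draw $z$ uniformly from $[0,40m\delta]^m$. Let $a(\sigma)$ be the algorithm's mean output on problem $U^{z,\sigma}$ with input $z$, averaged also over $z$. The hypothesis of Lemma C.1 holds. Fix the resulting $\sigma$ and $i$.

**The hard problem.** Draw a uniform unit vector $u$, independent of $z$, and set $z'=z+\delta u$. Let $\chi(y)$ be $3\langle u,y-z\rangle/\delta-1$, clipped to $[0,1]$. Define
$$G_y=(1-\chi(y))\,U_y^{z,\sigma}+\chi(y)\,U_y^{z',\sigma^i}.$$
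This is linear in the decision. The two reference objectives differ everywhere by at most $4\epsilon/k+\delta/8=7\delta/24$, and $\chi$ is $3/\delta$-Lipschitz. So $G$ is Lipschitz in $y$ with constant $1/8+7/8=1$.

**Each center hides the other.** We have $G_y=U_y^{z,\sigma}$ unless both
$$\langle u,y-z\rangle>\delta/3\qquad\text{and}\qquad\|y-z\|_2\le16\epsilon+\delta\le40\epsilon .$$
These conditions force $\langle u,v\rangle>1/(5k)$, where $v$ is the unit vector in the direction of $y-z$. For fixed $v$, the spherical cap bound $\mathbb P(\langle u,v\rangle\ge t)\le e^{-mt^2/2}$ (Ball, 1997) shows that this has probability at most $e^{-m/(50k^2)}$.

The queries made on the reference problem $U^{z,\sigma}$ are independent of $u$. Run the algorithm on $G$ and on $U^{z,\sigma}$, with input $z$ and the same random choices. The two runs coincide except with probability at most
$$q\,e^{-m/(50k^2)}\le1/20 .$$
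Hence the mean of output coordinate $i$ on $G$ at $z$, averaged over $(z,u)$, is within $1/10$ of $a_i(\sigma)$.

The construction of $G$ is unchanged when $(z,u,\sigma)$ is replaced by $(z',-u,\sigma^i)$, with the roles of the two centers exchanged. The laws of $(z',-u)$ and $(z,u)$ are within $1/40$ in total variation, because the translation moves each of the $m$ coordinates by at most $\delta$. So the averaged mean of coordinate $i$ on $G$ at $z'$ is within $1/10+1/20$ of $a_i(\sigma^i)$.

The two averaged means therefore differ by at least $3/4$. For some fixed $(z,u)$, the mean outputs at $z$ and $z'$ then differ by at least $3/4$ in coordinate $i$. This gives $L\delta\ge3/(4\sqrt k)$ in the convex case and $L\delta\ge3/8$ in the finite case. Substituting $\delta=24\epsilon/k$ proves the theorem. ∎

## D Proof of Proposition 5.2

Let $\xi$ be a standard Gaussian vector of the appropriate dimension, and write $\rho=\|z-z'\|_2$.

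**Steiner point.** Let $f_z$ be the support function of $H_z^\epsilon$. Gaussian integration by parts gives $\mathbb E[f_z(\xi)\xi]=\mathbb E[\nabla f_z(\xi)]$, which lies in $H_z^\epsilon$. Output this point.

Moving any $w\in H_z^\epsilon$ a fraction $2\rho/(\epsilon+2\rho)$ of the way to $w^*(z')$ places it in $H_{z'}^\epsilon$. Since $\mathcal P$ lies in the unit ball, the two cells are within Hausdorff distance $4\rho/\epsilon$. In any unit direction $u$, the output therefore moves by at most
$$(4\rho/\epsilon)\,\mathbb E\big[\|\xi\|_2|\langle\xi,u\rangle|\big]\le4\sqrt d\,\rho/\epsilon .$$

**Regularization and smoothing.** Let $v(z)$ minimize $G_z(w)+\frac\epsilon2\|w\|_2^2$. Its regret is at most $\epsilon/2$, and strong convexity gives $\|v(z)-v(z')\|_2^2\le2\rho/\epsilon$. Output $v(z+s\xi)$ with $s=\epsilon/(4\sqrt m)$. The expected regret is at most $\epsilon/2+2s\sqrt m=\epsilon$.

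Let $\xi'$ be the reflection of $\xi$ in the hyperplane orthogonal to a unit vector $u$. The derivative of the mean output in direction $u$ is
$$\frac1{2s}\,\mathbb E\big[(v(z+s\xi)-v(z+s\xi'))\langle\xi,u\rangle\big].$$
Since $\|\xi-\xi'\|_2=2|\langle\xi,u\rangle|$, its norm is at most $(s\epsilon)^{-1/2}\,\mathbb E|\langle\xi,u\rangle|^{3/2}\le2m^{1/4}/\epsilon$.

**Finite problems.** Sample $w$ with probability proportional to $e^{-G_z(w)/t}$, where $t=\epsilon/\ln K$. This law minimizes expected cost minus $t$ times entropy, so its expected regret is at most $\epsilon$. Differentiating along the segment from $G_z$ to $G_{z'}$ bounds its change in total variation by $\rho/t$.

Alternatively, output $w^*(z+s\xi)$ with $s=\epsilon/(2\sqrt m)$, breaking ties in a fixed order. The expected regret is at most $2s\sqrt m=\epsilon$. The two shifted Gaussians are within $\rho/(2s)=\sqrt m\,\rho/\epsilon$ in total variation, and so are the outputs. ∎

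## E Proof of Corollary 4.4

Put $\epsilon=\tau/4$. Let $\mathcal P$ be a maximal subset of $\mathc Z$ with pairwise distances greater than $\epsilon$. If it has one point, use the trivial partition. Otherwise take $G_z(w)=\rho(z,w)$, which satisfies Assumption 3.1 and has minimum at most $\epsilon$.

For an integer $j\ge0$, the decisions with $R_z(w)\le j\epsilon$ lie in a ball of radius $(j+1)\epsilon$. That ball is covered by $\lambda^{j+2}$ balls of radius $\epsilon/2$, each containing at most one point of $\mathcal P$.

Let $J(w)=\lceil R_z(w)/\epsilon\rceil$. A distribution $a$ with expected regret at most $\epsilon$ has $\mathbb E_aJ\le2$. By the Gibbs variational inequality,
$$\mathrm{Ent}(a)\le\ln\sum_w\lambda^{-2J(w)}+2\ln\lambda\cdot\mathbb E_aJ\le\ln\sum_{j\ge0}\lambda^{2-j}+4\ln\lambda\le7\ln\lambda .$$
Hence $h_z\le7\ln\lambda$ for all $z$.

Partition $\mathcal Z$ according to the decision taken by the second rule of Theorem 4.2. Every point is within $2\epsilon$ of its decision, so each part has diameter at most $\tau$. The separation bound follows from (4). ∎
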